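# Least Angle Regression Is Inconsistent, and Increasing Weights Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

Least angle regression (LARS) is a standard method for high-dimensional regression and is often treated as interchangeable with the Lasso. In 2004 Loubes and Massart asked whether it is consistent. We prove that in high dimensions it is not. On a Gaussian design with $p=n^2$ variables, twelve equal nonzero coefficients and unit signal-to-noise ratio, the Lasso has prediction error $O(\log n/n)$, whereas LARS never selects a relevant variable. Its error stays bounded away from zero under every stopping rule, with or without refitting. We then determine what it takes to repair the algorithm without ever deleting a variable. Suppose the $m$-th variable to enter receives penalty weight $s_m$. For nondecreasing concave weights, the resulting homotopy is consistent on all designs if and only if $\sum_m(s_{m+1}-s_m)^{2/3}=\infty$. Weights that grow linearly, with an arbitrarily small fixed slope, attain the minimax rate over $\ell_1$ balls.

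## 1 Introduction

Consider the regression model
$$y=\mu+\varepsilon,\qquad \mu=X\beta^*,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where $X$ has columns $x_1,\dots,x_p$. For vectors in $\mathbb R^n$ we write $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. All algorithms are run on columns scaled to $\|x_j\|=1$. The prediction error of a fit $\hat\mu$ is $\|\hat\mu-\mu\|^2$.

The Lasso [19] minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$. On every design its error is $O(\sigma\|\beta^*\|_1\sqrt{\log p/n})$, so it is consistent for bounded $\|\beta^*\|_1$ whenever $\log p=o(n)$ [8, 16]. Under a restricted eigenvalue condition, the error for $k$-sparse $\beta^*$ improves to $O(\sigma^2k\log p/n)$ [2].

LARS [5] follows the same equations as the Lasso homotopy, except that it keeps a variable whose coefficient crosses zero. It therefore produces nested models in at most $\min(n,p)$ steps. However, it no longer minimizes the Lasso objective, on which the guarantees above rest. Loubes and Massart [12] closed their discussion of [5] with a list of theoretical questions, the first being the "consistency of LARS estimator". For orthogonal designs LARS is soft thresholding, and for $p=o(n)$ its least squares endpoint is already consistent. The substantive case is that of correlated, high-dimensional designs. To our knowledge it has remained open.

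This paper makes two contributions. The first is a negative answer. We give a Gaussian design on which the Lasso attains its fast rate while LARS selects only irrelevant variables (Theorem 1). Even when $p<n$ and the eigenvalues of the Gram matrix are bounded below, the best point on the LARS path can be as poor as least squares on all variables (Theorem 2).

The second contribution shows that deletions are not needed to avoid this failure. It is enough to raise the penalty weight of the inactive variables after each entry, a device due to Wauthier and Donnelly [20]. We prove that linearly growing weights give the Lasso's design-free rate (Theorems 3 and 4). Among concave weight sequences, we characterize those that give consistency (Theorem 5). Some of them stay within an arbitrarily small factor of the constant weights of LARS.

Section 2 discusses earlier work and Section 3 defines the homotopy. Section 4 contains the lower bounds for LARS and Section 5 the theory for increasing weights. We conclude in Section 6. Full proofs are in the appendices.

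## 2 Related Research

Existing guarantees for LARS mostly concern settings in which it behaves like the Lasso, such as exact recovery under mutual incoherence [4]. Gregory and Nordman [9] recently developed large-sample inference for its path. The negative results we know of concern variable selection. Leng, Lin and Wahba [11] show that tuning for prediction does not identify the true model, and Su [17] shows that a spurious variable can enter early. The Lasso shares both phenomena (see also [21]), and neither prevents consistent prediction.

Design-free consistency is known for $L_2$-boosting [3] and for the orthogonal greedy algorithm [1]. Theorem 3 adapts the argument of Barron et al. [1] and recovers their constant. Temlyakov [18] allows each greedy step to achieve only a fraction of the best correlation, and obtains convergence when the squared fractions have a divergent sum. For our homotopy the guaranteed fraction is $(s_m-s_{m-1})/(s_m+s_{m-1})$. This is square summable even for linear weights, so that criterion does not apply.

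With linear weights, our algorithm is the RepLars algorithm of Wauthier and Donnelly [20] with a single group. They observe that raising inactive weights leaves the path continuous, and they compare its support recovery with that of LARS when each group contains at most one relevant variable. They do not study prediction error. Our parametrization of the path by $1/\lambda$ is familiar from inverse scale space methods [13, 14].

## 3 A Homotopy Without Deletions

A *schedule* is a sequence $1=s_1\le s_2\le\cdots$. Put $s_0=0$ and $d_m=s_m-s_{m-1}$. The schedule is *concave* if $d_2\ge d_3\ge\cdots$.

> **Algorithm 1 (Weighted LARS).** Start with $m=0$, no active variables and $\lambda=\infty$. Repeat:
>
> **Stage 1.** Given active indices $j_1,\dots,j_m$ with signs $\zeta_1,\dots,\zeta_m$, let $\hat\mu(\lambda)$ be the vector in the span of the active columns satisfying $\langle x_{j_l},y-\hat\mu(\lambda)\rangle=\lambda s_l\zeta_l$ for $l\le m$.
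>
> **Stage 2.** Decrease $\lambda$ for as long as $|\langle x_j,y-\hat\mu(\lambda)\rangle|\le\lambda s_{m+1}$ for all inactive $j$. Stop if $\lambda$ reaches $0$.
>
> **Stage 3.** Call the current value the knot $\lambda_{m+1}$. Activate an index $j_{m+1}$ whose inequality would fail below it, let $\zeta_{m+1}$ be the sign of its correlation, and increase $m$ by one.

The constant schedule gives LARS. Ties may be broken arbitrarily.

Let $P_m$ be the projection onto the first $m$ active columns and let $r_m=y-P_my$. We write $\mathcal F$ for the set of all path points $\hat\mu(\lambda)$, $\lambda\ge0$, together with all least squares refits $P_my$. A lower bound over $\mathcal F$ covers every stopping rule, as well as the LARS–OLS hybrid of [5].

The analysis uses the time $t=1/\lambda$ and the rescaled residual
$$v(t)=t\,\big(y-\hat\mu(1/t)\big).$$
Set $t_0=0$ and $t_m=1/\lambda_m$. If $m$ is the last knot, set $t_{m+1}=\infty$.

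**Proposition 1 (Dual Path).** *The active columns are linearly independent, and the path ends at the least squares fit on all columns. Moreover:*

*(a) $v$ is continuous, $v(0)=0$, and $v'(t)=r_m$ on $(t_m,t_{m+1})$.*

*(b) For each knot $m$, $\langle x_{j_m},v(t)\rangle=s_m\zeta_m$ for $t\ge t_m$, and $\max_j|\langle x_j,v(t)\rangle|\le s_m$ for $t\le t_m$.*

*(c) Every path point satisfies $\langle y-\hat\mu,\hat\mu\rangle\ge0$.*

By (b), the largest absolute correlation with the residual at the $m$-th knot is $\Lambda_m=s_m/t_m$. Put $\tau_m=t_m-t_{m-1}$ and $D_m=\|r_{m-1}\|^2-\|r_m\|^2$. An entering variable must climb at least $d_m$ in time $\tau_m$, and this forces it to explain part of the residual.

**Proposition 2 (Progress).** *At each knot, $d_m\le\tau_m\sqrt{D_m}$. Consequently, for $0\le l<m$,*
$$\|r_l\|^2-\|r_m\|^2\ \ge\ \frac{\Lambda_m^2}{s_m^2}\Big(\sum_{l<i\le m}d_i^{2/3}\Big)^3.\tag{2}$$

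For LARS this bound is empty after the first step. The next section shows that this reflects a real failure.

## 4 Comparing LARS and Lasso

Suppose $p/n\to\infty$ and $\log p=o(n)$, and define
$$h=\sqrt{2\log p/n},\qquad \Gamma=\frac{\log p}{\log(p/n)},\qquad k=\lceil6\Gamma\rceil,\qquad N=p-k-1.$$
Let $x_1,\dots,x_k,g,z_1,\dots,z_N,\varepsilon$ be independent $\mathcal N(0,I_n)$ vectors. Before scaling, the design consists of:

- the relevant variables $x_1,\dots,x_k$, with $\mu=k^{-1/2}\sum_{i\le k}x_i$ and $y=\mu+\varepsilon$;
- a proxy $w=(\mu+g)/\sqrt2$;
- noisy copies $w_j=w+4hz_j$ of the proxy, for $j\le N$.

The rows are i.i.d. Gaussian. If $p=n^2$ then $k=12$, and $k$ is bounded whenever $p\ge n^{1+c}$ for a fixed $c>0$. In all cases $k=O(\log n)$ and $k\log p=O(\log p+\log^2n)=o(n)$.

**Theorem 1 (Inconsistency).** *In this model the following hold with probability tending to one.*

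*(a) LARS does not select any of $x_1,\dots,x_k$ at any step.*

*(b) Every $f\in\mathcal F$ has $\|f-\mu\|^2\ge1/3-o(1)$. On a new row, every predictor that uses only selected variables has excess risk at least $1/2$.*

*(c) The Lasso with $\lambda=2h$ has prediction error and excess risk $O(k\log p/n)\to0$.*

*Proof sketch.* The proxy enters first, and its inner product with $v(t)$ is then fixed forever. On that hyperplane, the constraints of the copies confine $v(t)$ to a ball of squared radius about $5\Gamma$. A relevant variable can enter only when $\|v(t)\|^2$ is about $k$, which is larger.

The Lasso also selects the proxy first, but it later deletes it and so leaves the ball. The design above contains nearly collinear columns. If large coefficients are allowed, neither near-collinearity nor $p>n$ is needed.

**Theorem 2 (No Gain over Least Squares).** *Fix $\sigma>0$ and let $p<n$ with $p\to\infty$. There are designs with unit columns and $X^\top X/n\succeq I/6$, and vectors $\beta^*$ with two nonzero entries, such that with probability tending to one LARS satisfies*
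$$\inf_{f\in\mathcal F}\|f-\mu\|^2\ge(1-o(1))\,\sigma^2p/n,$$
*while the Lasso with $\lambda=2\sigma\sqrt{2\log p/n}$ has error $O(\sigma^2\log p/n)$.*

*Proof sketch.* All $p-2$ irrelevant variables are nearly tied and enter before the relevant ones. The noise they absorb remains in every later fit.

The constant is sharp, since the endpoint of the path has expected error $\sigma^2p/n$.

## 5 Consistency of Weighted LARS

We now let the weights increase. In this section the design is deterministic and arbitrary, apart from having unit columns.

**Theorem 3 (Approximation).** *For every schedule, every $y$, every $b\in\mathbb R^p$ and every knot $m$,*
$$\|r_m\|^2\ \le\ \|y-Xb\|^2+\frac{4s_m^2\|b\|_1^2}{\big(\sum_{i\le m}d_i^{2/3}\big)^3}.$$
*For $s_m=m$ the last term is $4\|b\|_1^2/m$.*

*Proof sketch.* While the refit is worse than $Xb$, the vector $v(t)$ advances in the direction of $Xb$. Proposition 1(b) limits the total advance, and hence the elapsed time. By Proposition 2, many entries in a short time force a large decrease of the residual.

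For $n\ge3$, put $\nu^2=10\sigma^2\log(\max\{p,n\})/n$. The next result uses a stopping rule that, like the usual Lasso tuning, depends only on the noise level and the dimensions.

**Theorem 4 (Oracle Inequality).** *Let $y=\mu+\varepsilon$ with $\mu\in\mathbb R^n$ arbitrary, and let $s_m=1+\theta(m-1)$ with $0<\theta\le1$. Let $\hat\mu$ be the path point at the first knot with $\Lambda_m\le9\nu$, or the endpoint if there is no such knot. With probability at least $1-2/n$,*
$$\|\hat\mu-\mu\|^2\le\min_b\Big\{2\|Xb-\mu\|^2+26\,\nu\|b\|_1\Big\}+\frac{3\nu^2}{\theta}.$$

*Proof sketch.* Before stopping, (2) shows that the steps explain more on average than noise alone could. Theorem 3 bounds how much signal is left to explain. Together they bound the number of steps, and therefore the amount of fitted noise.

For $p\ge n$, $\log p=o(n)$ and fixed $\sigma$ and $\theta$, this gives order $\sqrt{\log p/n}$ over a fixed $\ell_1$ ball, the minimax rate for worst-case designs [16]. The slope $\theta$ affects only the lower-order term. Conditioning on the design, Theorem 4 also gives consistency in the model of Theorem 1.

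**How much growth is needed.** Call a schedule *consistent* if $\inf_{f\in\mathcal F}\|f-\mu\|\to0$ in probability for all fixed $\sigma,R>0$ and every sequence of models (1) with $\log p=o(n)$ and $\|\beta^*\|_1\le R$.

**Theorem 5 (Consistency Criterion).** *A concave schedule is consistent if and only if*
$$\sum_m d_m^{2/3}=\infty.\tag{3}$$
*More precisely:*

*(a) Every schedule satisfying (3), concave or not, is consistent. A consistent path point can be chosen without knowing $\sigma$ or $R$.*

*(b) If a concave schedule violates (3), there are models with $\sigma=1$, $\log p=o(n)$, two nonzero coefficients and bounded $\|\beta^*\|_1$ in which $\inf_{f\in\mathcal F}\|f-\mu\|^2\ge1/4$ with probability tending to one.*

*Proof sketch.* Under (3), inequality (2) forces some $\Lambda_m$ to be small within a number of steps that does not depend on the design. If (3) fails, we construct a chain of variables that uses up nearly all the growth of the weights in bounded time. Copies of the last variable then confine $v(t)$, as in Theorem 1.

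For example, the increments $d_m=cm^{-\gamma}$, $m\ge2$, with $c>0$ are consistent exactly when $\gamma\le3/2$. For $\gamma=3/2$ and small $c$, all weights are as close to one as we like.

## 6 Conclusion

LARS does not inherit the prediction guarantees of the Lasso, and no choice of stopping rule corrects this. Increasing the weights of inactive variables restores consistency while keeping nested models and the bound of $\min(n,p)$ steps. For concave schedules, condition (3) is exactly what is required.

Two extensions remain open. Firstly, we do not know whether (3) is necessary for schedules with irregular increments. Secondly, Theorem 1 uses nearly collinear columns and Theorem 2 uses growing coefficients. It would be interesting to have a single example that needs neither.

## A Proofs of Section 3

### A.1 Proof of Proposition 1

Suppose the first $m$ active columns are independent. Let $u_m$ be the unique vector in their span with $\langle x_{j_l},u_m\rangle=s_l\zeta_l$ for $l\le m$. Stage 1 gives
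$$\hat\mu(\lambda)=P_my-\lambda u_m,\qquad v(t)=u_m+tr_m.\tag{4}$$
The inequalities of Stage 2 read $|\langle x_j,v(t)\rangle|\le s_{m+1}$. One of them eventually fails if and only if $\langle x_j,r_m\rangle\neq0$ for some $j$. Hence an entering column lies outside the active span, and the algorithm stops exactly when $r_m$ is orthogonal to all columns.

At $t_{m+1}$ the current fit satisfies all $m+1$ equations of the next segment, so by uniqueness the path is continuous. The next inequalities hold initially because $s_{m+2}\ge s_{m+1}$. Induction gives (a) and (b).

By (a), the residual $v(t)/t$ is a convex combination of the vectors $r_l$. Each of these lies in the closed convex set $\{r:\|r\|^2\le\langle r,y\rangle\}$. This proves (c). ∎

### A.2 Proof of Proposition 2

For $j=j_m$ we have $|\langle x_j,v(t_m)\rangle|=s_m$ and $|\langle x_j,v(t_{m-1})\rangle|\le s_{m-1}$. Therefore $d_m\le\tau_m|\langle x_j,r_{m-1}\rangle|$. Adding a unit column reduces the squared residual by at least $\langle x_j,r_{m-1}\rangle^2$, which gives the first claim. By Hölder's inequality,
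$$\sum_{l<i\le m}d_i^{2/3}\le\sum_{l<i\le m}\tau_i^{2/3}D_i^{1/3}\le t_m^{2/3}\big(\|r_l\|^2-\|r_m\|^2\big)^{1/3}.$$
Substituting $t_m=s_m/\Lambda_m$ gives (2). ∎

## B Proofs of Section 4

Random $o(1)$ terms tend to zero in probability, uniformly over the indices involved. We first record an inradius bound of a type due to Gluskin [6].

**Lemma 1.** *Let $z_1,\dots,z_N$ be independent $\mathcal N(0,I_n)$ vectors, with $n\to\infty$ and $N/n\to\infty$. With probability tending to one, for all $u\in\mathbb R^n$,*
$$\max_j\langle z_j,u\rangle\ge(1-o(1))\sqrt{2\log(N/n)/n}\;\|u\|.$$

*Proof.* Let $Z$ have rows $z_j^\top$. For a finite set $T$ of Euclidean unit vectors in $\mathbb R^N$, Gordon's inequality [7] gives
$$\mathbb E\min_{\|u\|_2=1}\max_{a\in T}a^\top Zu\ \ge\ \mathbb E\max_{a\in T}a^\top\xi-\sqrt n,\qquad\xi\sim\mathcal N(0,I_N).$$
Take $n$ disjoint groups of $q=\lfloor N/n\rfloor$ indices. Let $T$ consist of the vectors with one entry $n^{-1/2}$ in each group and zeros elsewhere. The right side equals $\sqrt n(M_q-1)$, where $M_q\sim\sqrt{2\log q}$ is the expected maximum of $q$ standard normals.

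The min–max is a 1-Lipschitz function of $Z$, so it is at least $\sqrt n(M_q-2)$ with probability at least $1-e^{-n/2}$. Since $a^\top Zu\le\sqrt n\max_jz_j^\top u$ for $a\in T$, we obtain $\max_jz_j^\top u\ge(M_q-2)\|u\|_2$. Dividing by $n$ finishes the proof. ∎

### B.1 Proof of Theorem 1

Write $\bar u=u/\|u\|$, and let $Q$ be the projection onto $w^\perp$. Since $\log p=o(n)$, Gaussian and chi-square tail bounds show that $\|\mu\|$, all column norms and all $\|Qz_j\|$ equal $1+o(1)$. They also give
$$\langle z_j,\bar w\rangle=o(1),\quad\|y\|^2=2+o(1),\quad\langle w,y\rangle=2^{-1/2}+o(1),\quad\langle x_i,y\rangle=k^{-1/2}+o(1).$$
We first run LARS on $w,w_1,\dots,w_N$ alone, and let $v(t)$ denote that path.

**The constraints of the copies.** We have $w_j=a_j\bar w+4hQz_j$, where $a_j=\|w\|+4h\langle z_j,\bar w\rangle=1+o(1)$. Hence
$$\eta_j:=\frac{\|w_j\|-a_j}{4h}=\frac{4h\|Qz_j\|^2}{\|w_j\|+a_j}=(2+o(1))h.$$
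For any $v$ with $\langle\bar w,v\rangle=1$,
$$\langle\bar w_j,v\rangle-1=\frac{4h}{\|w_j\|}\big(\langle z_j,Qv\rangle-\eta_j\big).\tag{5}$$

**The proxy enters first.** Let $v_1=y/\langle\bar w,y\rangle$. Then $\|v_1\|^2=4+o(1)$ and $\|Qv_1\|^2=3+o(1)$. The $z_j$ are independent of $Qv_1$, so by a union bound, with probability tending to one,
$$\max_j|\langle z_j,Qv_1\rangle|\le h\|Qv_1\|=(\sqrt3+o(1))h.$$
By (5), $0<\langle\bar w_j,v_1\rangle<1$ for every $j$. Thus $w$ enters first and $v(t_1)=v_1$.

**The path is confined.** For $t\ge t_1$ we have $\langle\bar w,v(t)\rangle=1$ and $\langle\bar w_j,v(t)\rangle\le1$ for all $j$. By (5), $\max_j\langle z_j,Qv(t)\rangle\le(2+o(1))h$. Lemma 1 holds for all vectors simultaneously and gives $\|Qv(t)\|^2\le(4+o(1))\Gamma$. Since $\Gamma\ge1$,
$$\sup_{t\ge0}\|v(t)\|^2\le(5+o(1))\Gamma.\tag{6}$$

**Part (a).** Write $x_i=\mu/\sqrt k+\xi_i$. Each $\xi_i$ has law $\mathcal N(0,(1-1/k)I_n)$ and is independent of $(\mu,g,\varepsilon,z_1,\dots,z_N)$, hence of the path $v$.

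The copies span $\mathbb R^n$ almost surely, so the final residual vanishes and $v$ is constant after its last knot. Thus $\sup_t|\langle\xi_i,v(t)\rangle|$ is attained at one of at most $n$ knots. A union bound and (6) show that it is $O(\sqrt{\Gamma\log(nk)/n})=o(1)$, uniformly in $i$. Therefore
$$\sup_t\max_{i\le k}|\langle\bar x_i,v(t)\rangle|\le\sqrt{5\Gamma/k}+o(1)\le\sqrt{5/6}+o(1)<1.$$
The constraints of the relevant variables never bind, so restoring these variables leaves the path unchanged.

**Part (b).** Given $(y,w,z_1,\dots,z_N)$, the vector $\mu$ is Gaussian with covariance $I_n/3$. Indeed, $y$ and $\sqrt2w$ are observations of $\mu$ with independent unit-variance noise.

By (4), the set $\mathcal F$ of the restricted run lies on at most $n+1$ lines, which are fixed by the conditioning. For each line, project out its direction and its offset from the conditional mean of $\mu$. This bounds the squared distance from $\mu$ to the line below by a $\chi^2_{n-2}/(3n)$ variable. A union bound gives the first claim. The second holds because, on a new row, the conditional variance of the signal given the proxy and its copies is $1/2$.

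**Part (c).** We follow the standard argument [2]. Here $X$ denotes the unscaled design and $\Sigma$ its row covariance. Let $S=\{1,\dots,k\}$ and let $\delta$ be the coefficient error of the Lasso in these coordinates. With probability tending to one, every scaled column has inner product at most $h$ with $\varepsilon$ in absolute value. Comparing the objective with its value at $\beta^*$ gives
$$\tfrac12\|X\delta\|^2\le3h\sum_{j\in S}\|x_j\||\delta_j|-h\sum_{j\notin S}\|x_j\||\delta_j|.\tag{7}$$
Hence $\|\delta\|_1\le5\sqrt k\|\delta_S\|_2$ and $\|X\delta\|^2\le7h\sqrt k\|\delta_S\|_2$. With $c=2^{-1/2}\sum_{j\notin S}\delta_j$,
$$\delta^\top\Sigma\delta\ge\|\delta_S+c\mathbf 1/\sqrt k\|_2^2+c^2\ge\tfrac12\|\delta_S\|_2^2.$$
Theorem 1 of [15] states that, with probability $1-O(e^{-c'n})$ for a universal $c'>0$, every $\delta$ satisfies
$$\|X\delta\|\ge\tfrac14(\delta^\top\Sigma\delta)^{1/2}-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/n}\,\|\delta\|_1.$$
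Since $k\log p=o(n)$, the Lasso error obeys $\|X\delta\|\ge(\frac14-o(1))(\delta^\top\Sigma\delta)^{1/2}$. Combining these bounds shows that $\|X\delta\|^2$ and $\delta^\top\Sigma\delta$ are both $O(kh^2)$. ∎

### B.2 Proof of Theorem 2

Let $N=p-2$. Choose orthonormal vectors $x_1,x_2,g,f_1,\dots,f_N$, and put $u=(x_1+x_2)/\sqrt2$. The columns are $x_1$, $x_2$ and
$$w_j=(2u+g+f_j)/\sqrt6,\qquad j\le N.$$
For $a\in\operatorname{span}(x_1,x_2)$, $b\in\mathbb R^N$ and $c=\sum_jb_j/\sqrt6$,
$$\Big\|a+\sum_jb_jw_j\Big\|^2=\|a+2cu\|^2+c^2+\tfrac16\|b\|_2^2\ge\tfrac15\|a\|^2+\tfrac16\|b\|_2^2.\tag{8}$$
This proves the eigenvalue bound.

Fix $n$ and $p$, and let the response tend to $u$. Then $t_1\to\sqrt6/2$, all $\langle w_j,v(t_1)\rangle\to1$, and $\langle x_i,v(t_1)\rangle\to\sqrt3/2$ for $i=1,2$. Suppose the active set consists of $m<N$ of the $w_j$. Their pairwise inner products are $5/6$, so every remaining $w_j$ satisfies
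$$\langle w_j,r_m\rangle\to\frac{2}{\sqrt6\,(5m+1)}>0.$$
Thus all $w_j$ enter, with positive signs, within a time that tends to zero. During that time $v$ moves by a vanishing amount, so neither $x_1$ nor $x_2$ enters.

The order of entry is unchanged when $y$ is multiplied by a positive constant. We can therefore take $\mu=Ku$ with $K\ge\sqrt5\sigma$ so large that the $w_j$ enter first, with positive signs, whenever $\|\varepsilon\|\le2\sigma$.

On this event, a fit that uses neither $x_1$ nor $x_2$ has error at least $K^2/5\ge\sigma^2$, by (8). Every other fit lies on a line (4) belonging to one of eight deterministic signed active sets, each of size $m\ge p-1$. Its error is at least $\|P_m\varepsilon-\lambda u_m\|^2$. The minimum of this over $\lambda\in\mathbb R$ has law $\sigma^2\chi^2_{m-1}/n$, and a union bound over the eight sets gives the lower bound. The Lasso bound follows from (7), with $\sigma h$ in place of $h$, and the eigenvalue bound. ∎

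## C Proofs of Section 5

### C.1 Proof of Theorem 3

Put $G_i=\|r_i\|^2-\|y-Xb\|^2$. We may assume $G_m>0$, and then $G_i>0$ for all $i\le m$. Since $\|r_i\|^2=\langle r_i,y\rangle$,
$$2\langle r_i,Xb\rangle=2\|r_i\|^2-2\langle r_i,y-Xb\rangle\ge G_i.$$
By Proposition 1, $v(t_m)=\sum_{i\le m}\tau_ir_{i-1}$, and so
$$\sum_{i\le m}\tau_iG_{i-1}\le2\langle v(t_m),Xb\rangle\le2s_m\|b\|_1.$$
Also $D_i/G_{i-1}^2\le1/G_i-1/G_{i-1}$, so these terms sum to at most $1/G_m$. Proposition 2 and Hölder's inequality now give
$$\sum_{i\le m}d_i^{2/3}\le\sum_{i\le m}(\tau_iG_{i-1})^{2/3}\Big(\frac{D_i}{G_{i-1}^2}\Big)^{1/3}\le(2s_m\|b\|_1)^{2/3}G_m^{-1/3}.$$
Cubing and rearranging proves the claim. ∎

### C.2 Two Error Bounds

Fix a deterministic $b$. For a set $A$ of columns, let $\Pi_A$ be the projection onto the span of these columns and $Xb$. We use the bound $\mathbb P(\chi^2_q\ge2q+3x)\le e^{-x}$ [10], with $q\le|A|+1$ and $x=2|A|\log\max\{p,n\}$. A union bound shows that, with probability at least $1-\sum_{m\ge1}n^{-m}\ge1-2/n$,
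$$\|\Pi_A\varepsilon\|^2\le\nu^2\max\{|A|,1\}\quad\text{for all }A.\tag{9}$$

Next, let $\hat\mu$ be a path point in the span of $A$, and put $\Lambda=\max_j|\langle x_j,y-\hat\mu\rangle|$. By Proposition 1(c), $\langle y-\hat\mu,Xb-\hat\mu\rangle\le\Lambda\|b\|_1$. Hence
$$\begin{aligned}\|\hat\mu-\mu\|^2+\|Xb-\hat\mu\|^2-\|Xb-\mu\|^2&=2\langle y-\hat\mu,Xb-\hat\mu\rangle-2\langle\varepsilon,Xb-\hat\mu\rangle\\&\le2\Lambda\|b\|_1+\|\Pi_A\varepsilon\|^2+\|Xb-\hat\mu\|^2.\end{aligned}$$
On the event (9) this gives
$$\|\hat\mu-\mu\|^2\le\|Xb-\mu\|^2+2\Lambda\|b\|_1+\nu^2\max\{|A|,1\}.\tag{10}$$

### C.3 Proof of Theorem 4

Let $b$ attain the minimum in the theorem, put $R=\|b\|_1$ and $\Delta=\|Xb-\mu\|$, and assume (9). Let $m$ be the number of knots that precede the stopping point. Each of them has $\Lambda_i>9\nu$, and $\hat\mu$ lies in the span of the first $m$ active columns.

Put $a=\lfloor m/2\rfloor$ and suppose $a\ge1/\theta$. Then $s_a\le2a\theta$ and $s_{2a}\le3a\theta$. Since every $d_i\ge\theta$, inequality (2) and Theorem 3 give
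$$G_a-G_{2a}\ge9a\nu^2,\qquad G_a\le16R^2/a.$$
If $A$ consists of the first $2a$ active columns, then $\|r_{2a}\|\ge\|(I-\Pi_A)(y-Xb)\|$. Therefore
$$-G_{2a}\le\|\Pi_A(y-Xb)\|^2\le2\Delta^2+4a\nu^2.$$
Together these yield $5a\nu^2\le16R^2/a+2\Delta^2$. So either $a\nu\le4R$ or $a\nu^2\le\Delta^2/2$.

Including the case $a<1/\theta$, we have $a\nu^2\le\max\{4R\nu,\Delta^2/2,\nu^2/\theta\}$. Hence
$$\nu^2\max\{m,1\}\le\nu^2(2a+1)\le8R\nu+\Delta^2+3\nu^2/\theta.$$
Insert this and $\Lambda\le9\nu$ into (10). ∎

### C.4 Proof of Theorem 5(a)

Divide the positive integers into consecutive finite blocks $(l,m]$ such that
$$\Big(\sum_{l<i\le m}d_i^{2/3}\Big)^3\ge s_m^2/4.$$
If the schedule is bounded, this is possible by (3). If it is unbounded, choose $m$ with $s_m\ge2s_l$ and use $(\sum d_i^{2/3})^3\ge(\sum d_i)^2$. The number $J(M)$ of blocks contained in $[1,M]$ depends only on the schedule and tends to infinity with $M$.

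Choose $M\to\infty$ with $M\log\max\{p,n\}=o(n)$. If the path has fewer than $M$ knots, take its endpoint, where $\Lambda=0$. Otherwise take the knot with the smallest $\Lambda_m$ among the first $M$. Summing (2) over the blocks shows that this knot has $\Lambda^2\le4\|y\|^2/J(M)$. In both cases, (10) with $b=\beta^*$ gives
$$\|\hat\mu-\mu\|^2\le\frac{4R(R+\|\varepsilon\|)}{\sqrt{J(M)}}+M\nu^2,$$
which tends to zero in probability. ∎

### C.5 Proof of Theorem 5(b)

Let the schedule be concave with $\sum d_m^{2/3}<\infty$. Then $s_\infty=\lim s_m$ is finite.

**Lemma 2 (Chain).** *There are constants $T_0\ge1$ and $Y$, depending only on the schedule, with the following property. For every $L\ge3$ and orthonormal $e_1,\dots,e_L$, there are unit vectors $x_1,\dots,x_L$ and a vector $\mu_0$ in their span, with $\|\mu_0\|\le Y$, such that:*

- *$\operatorname{span}(x_1,\dots,x_m)=\operatorname{span}(e_1,\dots,e_m)$ for every $m$;*
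- *for every response in a neighborhood of $\mu_0$, Algorithm 1 selects $x_1,\dots,x_L$ in order, with positive signs and $t_L<T_0$.*

*Proof.* For $i\ge3$ define
$$\tilde d_i=d_i+2^{-i},\qquad q_i=\frac1{i-2}\sum_{l=3}^i\tilde d_l^{1/3}.$$
Since $\tilde d_i$ is nonincreasing, $q_i\ge\tilde d_i^{1/3}$ and $0\le1-q_{i+1}/q_i\le1/(i-1)$. Hardy's inequality gives $\sum q_i^2\le4\sum\tilde d_i^{2/3}<\infty$.

We prescribe the knots and the response $\mu_0=\sum_{i\le L}\omega_ie_i$ by
$$t_1=\frac1{2s_2},\quad t_2=1,\quad t_i=t_{i-1}+\frac{\tilde d_i}{q_i};\qquad\omega_1=2s_2,\quad\omega_2=2(s_2+q_3),\quad\omega_i=2q_i\quad(i\ge3).$$
Then $t_L<T_0:=1+\sum_{i\ge3}\tilde d_i^{2/3}$, and $\|\mu_0\|$ is bounded independently of $L$. The intended dual path is $V(t)=\sum_i\omega_i\min\{t,t_i\}e_i$.

Let $x_1=e_1$. For $m\ge2$ let $x_m=a_me_1+a'_me_2+x'_m$, where $x'_2=0$ and
$$x'_m=\frac12\sum_{3\le i<m}\Big(1-\frac{q_{i+1}}{q_i}\Big)e_i+\frac12e_m\qquad(m\ge3).$$
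Note that $\|x'_m\|^2\le1/2$. Write $c_m(t)=\langle x_m,V(t)\rangle$. By telescoping, $c_m$ has slope $q_l$ on $[t_{l-1},t_l]$ for $3\le l\le m$, and
$$c_m(1)=a_m+\omega_2a'_m+q_3\mathbf 1\{m\ge3\}.$$

The pairs $(a_m,a'_m)$ with $a_m\le0$ and $\|x_m\|=1$ form a half circle of radius at least $1/\sqrt2$. On it, $a_m+\omega_2a'_m$ takes every value in $[-\omega_2/2,\omega_2/2]$. We can therefore arrange that $c_m(1)=s_2-\sum_{2<i\le m}2^{-i}$. It follows that
$$c_m(t_l)=s_l-\sum_{l<i\le m}2^{-i}\qquad(2\le l\le m).$$
At the first knot, for $m\ge2$,
$$c_m(t_1)=(1-t_1)a_m+t_1c_m(1)\in(-1,1/2].$$
Thus $c_l(t_l)=s_l$ and $|c_m(t_l)|<s_l$ whenever $m>l\ge1$.

We have $a'_2>0$, and $\langle x_m,e_m\rangle=1/2$ for $m\ge3$, which proves the claim about spans. Hence $V'$ is the least squares residual on each segment. The $c_m$ are linear between knots, so induction and Proposition 1 show that the algorithm follows $V$. At each knot exactly one constraint becomes tight, and it does so with nonzero slope. By induction, small changes of the response therefore preserve the order and signs, and move the knots continuously. ∎

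**The design.** Fix an integer $B\ge T_0^2$, and then $L\ge3$ with $s_\infty-s_L\le1/B$. We first let $n\to\infty$ with $B$ and $L$ fixed. Define
$$C_0=1+s_\infty T_0,\qquad T=4C_0,\qquad\gamma=\frac1{2T(Y+2)},$$
and let $\phi\in(0,\pi/2]$ satisfy $\tan(\phi/2)=T_0/\sqrt B$.

Take orthonormal vectors $f,e_0,e_1,\dots,e_L$ supported on the first $L+2$ coordinates, and put $\mu=e_0+\mu_0$. From the other coordinates form $B$ disjoint blocks of size $n'=\lfloor(n-L-2)/B\rfloor$. Let $\mathcal Z$ consist of the unit vectors with entries $\pm\sqrt{n/n'}$ on one block and zeros elsewhere. The columns, all of unit norm, are:

- the chain $x_1,\dots,x_L$;
- the copies $\cos\phi\;x_L+\sin\phi\;z$, for $z\in\mathcal Z$;
- the two relevant variables $x_\pm=\gamma\mu/\|\mu\|\pm\sqrt{1-\gamma^2}\,f$.

The signal is a multiple of $x_++x_-$, with $\|\beta^*\|_1=\|\mu\|/\gamma\le(Y+1)/\gamma$. This bound does not depend on $B$, $L$ or $n$. Also $n^{-1}\log p\to(\log2)/B$.

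Let $z_i\in\mathcal Z$ carry the signs of $\varepsilon$ on block $i$. It maximizes $|\langle z,\varepsilon\rangle|$ within that block, and $\langle z_i,\varepsilon\rangle\to\sqrt{2/(\pi B)}$ in probability. The unit vector $z_*=B^{-1/2}\sum_iz_i$ is orthogonal to $\mu$ and satisfies $\langle z_*,\varepsilon\rangle\to\sqrt{2/\pi}>3/4$. All statements below hold with probability tending to one.

**The relevant variables do not enter by time $T$.** Until one of them enters, every active column is orthogonal to $f$, so $\langle f,v(t)\rangle=t\langle f,\varepsilon\rangle$. Since $\|v(t)\|\le t\|y\|$, for $t\le T$ we have
$$|\langle x_\pm,v(t)\rangle|\le\gamma T\|y\|+o(1)\le1/2+o(1)<1.$$

**The chain enters first.** The run on the chain alone depends only on the projection of $y$ onto its span. This projection tends to $\mu_0$, so Lemma 2 applies. Along that run, $\langle z,v(t)\rangle=t\langle z,\varepsilon\rangle$ for $z\in\mathcal Z$. When $m<L$ variables are active, the absolute inner product of any copy with $v(t)$ is therefore strictly less than
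$$s_{m+1}\cos\phi+\frac{T_0}{\sqrt B}\sin\phi=s_{m+1}\cos\phi+1-\cos\phi\le s_{m+1}.$$
So the full run also begins with $x_1,\dots,x_L$.

**The path is confined.** For $t\ge t_L$ we have $\langle x_L,v(t)\rangle=s_L$, and every copy has inner product at most $s_\infty$ with $v(t)$. Using $\sin\phi\ge\tan(\phi/2)$, for all $z\in\mathcal Z$,
$$\langle z,v(t)\rangle\le\frac{s_\infty-s_L}{\sin\phi}+s_L\tan(\phi/2)\le\frac{C_0}{\sqrt B}.$$
Hence $\langle z_*,v(t)\rangle\le C_0$. For $t\ge T$ this gives
$$\langle z_*,\hat\mu(1/t)-\mu\rangle=\langle z_*,\varepsilon\rangle-\langle z_*,v(t)\rangle/t\ge\tfrac34-\tfrac14=\tfrac12.\tag{11}$$

**The errors.** Path points and refits obtained by time $T$ are orthogonal to $e_0$, so their error is at least one. Later path points have error at least $1/4$, by (11).

It remains to treat later refits. Let $W$ be the span of those $z$ whose copies are active at time $T$, and $P_W$ the projection onto it. Copies enter only after $x_L$. So for $t_m\le T$, the active span is the orthogonal sum of a span of chain variables and a subspace of $W$. It follows that $\langle z_*,P_my\rangle\le\|P_W\varepsilon\|$ for these $m$. By Proposition 1(a), $\hat\mu(1/T)$ is a convex combination of these $P_my$, and (11) gives $\|P_W\varepsilon\|\ge1/2$. Every later active span contains $W$, and so
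$$\|P_my-\mu\|^2\ge\|P_m\varepsilon\|^2\ge\|P_W\varepsilon\|^2\ge1/4.$$

This proves the lower bound for each fixed $B$. Letting $B\to\infty$ sufficiently slowly with $n$ keeps the probability tending to one and gives $\log p=o(n)$. ∎
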